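# Search Optimization Is Maximum Likelihood: Optimal Error Rates for the Beam Search Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained inside the beam search that will later decode them. Convergence theorems for such training assume a margin, and leave open what is learned from noisy data. We answer this question for the LaSO perceptron of Daumé and Marcu. On any training sequence, the number of times a beam of width $b$ loses the correct output is essentially at most the log loss of the best conditional random field divided by $\log b$. When a nondegenerate field of finite order generates the labels, the perceptron is optimal among all beam search procedures up to a constant factor in width. On any noisy stationary ergodic source with an identifiable best model, its weights converge in direction to the maximum likelihood weights as the beam widens, even if the model is misspecified. The length of the maximum likelihood vector can be read from the queue.

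## 1. Introduction

There are two common ways to train a linear model over structured outputs. One maximizes conditional likelihood. It has a clear statistical meaning, but requires sums over all outputs. The other runs an approximate search and corrects the weights when the search fails. It is simple and cheap, but on noisy data the corrections never stop, and it has been unclear what they estimate.

Learning as Search Optimization (LaSO; Daumé & Marcu, 2005) is a basic example of the second approach. When the correct hypothesis falls out of the beam, its perceptron adds the features of that hypothesis, subtracts the *average* features of the beam, and restarts from the correct hypothesis. We show that this rule connects the two approaches. We prove three main results.

1. **An error bound without a margin** (Theorem 1). Up to lower order terms, the number of errors is at most the log loss of any conditional random field (CRF) on the same features, divided by $\log b$.
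2. **Optimality** (Theorem 4). If a long output comes from a nondegenerate CRF of finite order and has entropy $H$, the least possible expected number of errors is
$$\frac{H}{\log b+\frac12\log\log b+O(1)}.$$
The perceptron attains this without knowing the CRF.
3. **Convergence to maximum likelihood** (Theorem 5). As $b$ grows, the weights align with the maximum likelihood weights. The model may be wrong, and the features may have unbounded memory.

We then show that the training and decoding widths need not match once both are large, and that the results fail if the update subtracts the best hypothesis in place of the average.

## 2. Previous Work

CRFs (Lafferty et al., 2001) and the structured perceptron (Collins, 2002) assume exact inference. Collins and Roark (2004) and Daumé and Marcu (2005) moved the update inside beam search. Wiseman and Rush (2016) and Andor et al. (2016) extended this idea to neural models.

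The convergence theory concerns separable data. Xu and Fern (2007) and Xu et al. (2009) gave a counterexample to the original convergence claim for LaSO and proved convergence under stronger margin conditions. Huang et al. (2012) observed that the perceptron argument needs only that each update be made against something scored at least as high as the correct hypothesis. We use this observation too.

Without separability, Negrinho et al. (2018) prove regret bounds for surrogate losses evaluated on the beams that the learner visits. These do not identify the limit of the weights or the best possible error rate. Recent guarantees for beam search in language models (He et al., 2026) concern decoding with a given model. Chen et al. (2025) bound the failure of best-of-$N$ sampling by a divergence over $\log N$, for normalized models. To our knowledge, neither an optimal noisy error rate nor convergence to maximum likelihood was known for a beam search perceptron.

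## 3. Search Optimization and Likelihood

### 3.1 Search

An example is an input $x$ with labels $y_1,\dots,y_n$ from a set $\mathcal Y$ of size $K\ge2$. A node at depth $t$ is a labeling $z$ of the first $t$ positions. Its score is $w\cdot\Phi(x,z)$, where
$$\Phi(x,z)=\sum_{j\le t}\phi_j(x,z_{\le j})\in\mathbb R^d,\qquad \|\phi_j\|\le1 .$$
Beam search extends every node in its queue by every label and keeps the $b$ best extensions, or all of them if there are at most $b$. Ties are broken uniformly at random. Norms are Euclidean, logarithms are natural, and $b\ge3$.

### 3.2 Search Parameterization

Features may depend on the whole input and on all earlier labels. Let $\rho_k$ be the supremum of $\|\phi_j(x,z)-\phi_j(x,z')\|$ over all $x$, $j$ and histories $z,z'$ that share their last $k$ labels. Put
$$\omega(m)=\rho_1+\dots+\rho_m,\qquad \kappa=\omega(\infty).$$
Since $\rho_k$ is nonincreasing, so is $\omega(m)/m$. The features have *order* $r\ge1$ if $\rho_{r+1}=0$, in which case $\kappa\le2r$. They have *fading memory* if $\rho_k\to0$, in which case $\omega(m)=o(m)$.

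For an interval of positions $I=(s,t]$ and $z\in\mathcal Y^I$, define
$$G_I(z)=\Phi(x,y_{\le s}z)-\Phi(x,y_{\le t}),$$
$$L_I(u)=\log\sum_{z}e^{u\cdot G_I(z)},\qquad P_{I,u}(z)=e^{u\cdot G_I(z)-L_I(u)} .$$
For $I=(0,n]$, the distribution $P_{I,u}$ is the CRF $p_u(\cdot\mid x)$, and $L_I(u)=-\log p_u(y\mid x)$ is its log loss. We always have $\|G_I\|\le2|I|$ and $0\le L_I(u)\le|I|(\log K+2\|u\|)$.

These quantities are nearly additive. Cut $I$ into consecutive pieces $J_1,J_2,\dots$. Replacing the labels before a piece by the correct ones changes its $k$th feature term by at most $\rho_k$. Hence
$$\Big\|G_I(z)-\sum_iG_{J_i}(z_{J_i})\Big\|\le\sum_{i\ge2}\omega(|J_i|),\qquad \Big|L_I(u)-\sum_iL_{J_i}(u)\Big|\le\|u\|\sum_{i\ge2}\omega(|J_i|).\tag{1}$$

### 3.3 Learning the Search Parameters

Figure 1 shows the LaSO perceptron for breadth-first beam search. An *error* is a step at which the correct prefix is pruned.

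```
w ← 0
for each example (x, y):
    Q ← { empty labeling }
    for t = 1, ..., n:
        Q ← the b best one-label extensions of Q under w
        if y[1..t] is not in Q:
            Δ ← Φ(x, y[1..t]) − (1/b) Σ_{z in Q} Φ(x, z)
            w ← w + Δ
            Q ← { y[1..t] }
```
*Figure 1. The LaSO perceptron.*

The original algorithm also updates when a search ends with a wrong output at the front of the queue. We omit that update. It comes after the last position, so it has no effect on Theorems 4 and 5, which concern one long input.

Let $M$ be the number of errors. The $i$th *segment* $I_i$ extends from the previous reset, or the start of the example, through the $i$th error. Nothing is pruned during the first $t_0=\lfloor\log b/\log K\rfloor$ steps of a segment, so $|I_i|>\log b/\log K$.

At an error, the queue $Q_i$ consists of $b$ distinct labelings of $I_i$, each scored at least as high as the correct one. Thus $w\cdot\Delta_i\le0$ at the time of the update, and the final weights satisfy
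$$\|w_{\rm fin}\|^2\le\sum_i\|\Delta_i\|^2\le4\sum_i|I_i|^2.\tag{2}$$

Now fix any vector $u$, and let $\sigma_i$ be the mean of $-\log P_{I_i,u}(z)$ over $z\in Q_i$. By definition, $u\cdot\Delta_i=\sigma_i-L_{I_i}(u)$. The $b$ probabilities sum to at most one, so Jensen's inequality gives $\sigma_i\ge\log b$. Summing over errors,
$$M\log b\le\sum_i\sigma_i=\sum_iL_{I_i}(u)+u\cdot w_{\rm fin}.\tag{3}$$

### 3.4 Error Bounds

**Arbitrary data.** Let $\mathrm{Loss}(u)$ be the total log loss of $p_u$ on the training sequence. Let $R$ be the root mean square of the $\|\Delta_i\|$, which is at most $2T$ if examples have length at most $T$. Write
$$\Lambda(b)=\log b+\tfrac12\log\log b .$$
For features of order $r$ and $g>0$, call $u$ *$g$-sensitive* on an input if, at each position $r<j\le n-r$, some two outputs that differ only at $j$ have scores at least $g$ apart. This excludes flat models such as $u=0$.

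**Theorem 1.** *Suppose $\kappa<\infty$. For every training sequence and every $u$,*
$$M\,(\log b-\kappa\|u\|)\le\mathrm{Loss}(u)+\|u\|R\sqrt M .$$
*If the features have order $r$ and $u$ is $g$-sensitive on the inputs, the factor $\log b-\kappa\|u\|$ can be replaced by $\Lambda(b)-C$, where $C$ depends only on $K,r,g,\|u\|$.*

The first bound follows from (2) and (3), since (1) gives $\sum_iL_{I_i}(u)\le\mathrm{Loss}(u)+M\kappa\|u\|$. It has no explicit dependence on the dimension or the number of labels. The second bound and the next two corollaries are proved in Appendix A.

For the corollaries, train on $N$ i.i.d. examples of length at most $T$, and keep the weights held at the start of a uniformly chosen one. Let $\mathrm{err}$ be the probability that beam search with these weights prunes the correct output of a fresh example.

**Corollary 2.** *For every distribution and every $u$ with $\kappa\|u\|<\log b$,*
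$$\mathrm{err}\le\frac{\mathbb E[-\log p_u(y\mid x)]+2\|u\|\sqrt{T^3/N}}{\log b-\kappa\|u\|}.$$

When the model is correct, a different bound covers the case of rare errors.

**Corollary 3.** *Suppose $y\sim p_u(\cdot\mid x)$, and some rule produces from $x$ a list of $k<b$ outputs that contains $y$ with probability at least $1-\epsilon$. Then*
$$\mathrm{err}\le 12\,Te^{\kappa\|u\|}\epsilon^{1-k/b}+2\epsilon T^2\log K+4T^2\|u\|^2/N .$$

**Optimality.** A *procedure of width $b$* is any rule that keeps at most $b$ one-label extensions of its queue at each step, and is reset to the correct prefix after each error. It may use the whole input, the true distribution, the labels up to its last error, randomness and unlimited computation. It need not rank nodes by a score.

**Theorem 4.** *Let the features have order $r$, let $x$ be any input of length $n$, and let $u$ be $g$-sensitive on $x$. Draw $y$ from $p_u(\cdot\mid x)$, and let $H$ be its entropy. There are constants $C$ and $b_0$, depending only on $K,r,g,\|u\|$, such that for $b\ge b_0$:*

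*(a) every procedure of width $b$ has $\displaystyle\mathbb EM\ge\frac{H}{\Lambda(b)+C}-1$;*

*(b) the LaSO perceptron has $\displaystyle\mathbb EM\le\frac{H}{\Lambda(b)-C}+O(\sqrt n)$, where the implied constant may also depend on $b$.*

The proof is in Appendix B. Here $H$ is at least a constant times $n$. So on long inputs, the perceptron with width $\lceil e^{2C+1}b\rceil$, starting from zero weights, makes fewer expected errors than the Bayes optimal procedure of width $b$.

If we assume only $\kappa<\infty$, the theorem holds with denominators $\log b+\log\log b+C$ and $\log b-C$, and constants depending on $K,\kappa,\|u\|$.

### 3.5 Convergence of the Parameters

We now drop the assumption that the model is correct. Let $(x_t,y_t)_{t\in\mathbb Z}$ be a stationary ergodic process. Let $\phi_t$ be a fixed measurable function of the input and label history as seen from position $t$, with fading memory. The algorithm runs on positions $1,\dots,n$, with $y_{\le0}$ given as context. The log loss per position,
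$$\mathcal L(u)=\lim_{n\to\infty}L_{(0,n]}(u)/n,$$
exists almost surely and is a nonrandom convex function (Appendix C). We make two assumptions.

* **Noise.** The conditional entropy rate $\bar H=\mathbb E[-\log\Pr(y_1\mid x,y_{\le0})]$ is positive.
* **Identifiability.** $\mathcal L$ has a unique minimizer $u^*$, and $u^*\ne0$.

The vector $u^*$ is the population maximum likelihood estimate. As usual, uniqueness requires that redundant features be removed.

This setting includes a corpus of i.i.d. sentences of bounded length, concatenated and searched without clearing the queue between sentences. The features may then be arbitrary within a sentence, and $\mathcal L$ is the ordinary CRF objective per word.

Let $v_t=w/\|w\|$ for the weights used at step $t$, with $v_t=0$ if $w=0$, and let $v^*=u^*/\|u^*\|$. A *run* is a maximal interval of steps without an error. For a run $I$ of length $m$ with direction $v$, let $\nu(\eta)$ count the nodes $z$ in the queue at the end of $I$ with $v\cdot G_I(z)\ge\eta m$. Assign to each position of the run the number
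$$\frac1{\eta m}\log\frac{\nu(0)}{\nu(\eta)}\in[0,\infty],$$
which measures how fast the queue thins out as the score rises. Let $\hat\beta_\eta$ be the median of these numbers.

We write $X\Rightarrow a$ if $\lim_{b\to\infty}\limsup_{n\to\infty}\Pr(|X-a|>\epsilon)=0$ for every $\epsilon>0$.

**Theorem 5.** *Under these assumptions, the LaSO perceptron satisfies*
$$\frac{M\log b}{n}\Rightarrow\mathcal L(u^*)\qquad\text{and}\qquad\frac1n\sum_{t\le n}\|v_t-v^*\|\Rightarrow0 .$$
*Moreover, for each sufficiently small $\eta>0$ there is a number $\beta_\eta$ with $\hat\beta_\eta\Rightarrow\beta_\eta$, and $\beta_\eta\to\|u^*\|$ as $\eta\to0$.*

Thus the error count estimates the optimal log loss, the average of the $v_t$ estimates the direction of $u^*$, and the queue estimates its length. No partition function is computed and no step size is tuned.

The proof, in Appendix C, rests on the log loss of a direction at its best temperature:
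$$F(v)=\min_{\beta\ge0}\mathcal L(\beta v).$$
We show that in a typical run of length $m$, at least $e^{m(F(v)-o(1))}$ paths stay above the correct path at every step where pruning is possible. They are all in the queue if the correct path is, so the run cannot last much longer than $\log b/F(v)$ steps. On the other hand, (3) forces runs to last about $\log b/F(v^*)$ steps on average. Both can hold only if $v$ is near $v^*$ almost all of the time.

## 4. Consequences

The two results of this section are proved in Appendix D.

### 4.1 Effect of Beam Size

Daumé and Marcu found experimentally that a mismatch between training and decoding widths is costly when one beam is very narrow, and matters little when both are wide. The wide case has the following explanation. In the setting of Theorem 5, let $\lambda_b(v)=\limsup_n\mathbb EM/n$ be the error rate of width $b$ search with resets and with weights frozen at the unit vector $v$.

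**Corollary 6.** *As $b\to\infty$, $\lambda_b(v)\log b\to F(v)$ uniformly in $v$. Consequently, let $\bar v$ be the normalized average of the $v_t$ from training at width $b$. Then*
$$\frac{\lambda_{b'}(\bar v)}{\inf_v\lambda_{b'}(v)}\to1$$
*in probability, as $n\to\infty$ and then $\min(b,b')\to\infty$, whatever the relation between $b$ and $b'$.*

The first statement does not involve the perceptron. It says that for wide beams, minimizing pruning errors and maximizing likelihood become the same problem.

### 4.2 Effect of the Update

Most beam search perceptrons follow Collins and Roark (2004) in subtracting a single best hypothesis. That choice changes the limit.

**Proposition 7.** *Let the labels be i.i.d. bits with $\Pr(y_t=1)=p\in(\frac12,1)$, and let $\phi_t=z_t$. Then $u^*>0$ and $\mathcal L(u^*)$ is the binary entropy $H_2(p)$. Modify Figure 1 to subtract the features of the best node in the queue. For every $b$, the expected fraction of steps with $w\le0$ is at least $1-p-o(1)$ as $n\to\infty$. Furthermore,*
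$$\liminf_{b\to\infty}\liminf_{n\to\infty}\frac{\mathbb EM\log b}{n}\ge pH_2(p)+(1-p)\log2>H_2(p).$$

To match the error rate of the averaged update at a large width $b$, this rule therefore needs width at least $b^{1+c}$, for some $c>0$ depending on $p$.

## 5. Summary and Discussion

On noisy data the LaSO perceptron is a likelihood method. Its errors are bounded by log loss, its error rate is optimal up to a constant factor in width when the model is correct, and its wide beam limit is the maximum likelihood model.

The closest antecedent is a remark of Daumé and Marcu, who noticed that their update looks like a likelihood gradient to which Jensen's inequality has been applied. Equation (3) applies that inequality to a comparison model, and Theorem 5 shows that it becomes tight. Xu et al. (2009) also exploit the average over a wide beam, under a margin condition that allows only a bounded number of wrong nodes per level to outrank the correct one. An average over the best competitors likewise appears in the top-$k$ hinge loss of Lapin et al. (2015).

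The fact that small perceptron weights force moments to match is the basis of herding (Welling, 2009; Gelfand et al., 2010). Herding uses one maximizer per step, and the experiments of Bach et al. (2012) indicate that it generally misses the maximum entropy distribution. In LaSO, the $b$ distinct nodes of the queue supply entropy $\log b$ at every update.

Two ingredients come from information theory. Optimizing over a temperature is familiar from mismatched decoding (Merhav et al., 1994). The term $\frac12\log\log b$ is the counterpart of the $\frac12\log n$ term in lossless compression (Strassen, 1962; Kontoyiannis & Verdú, 2014).

The results have limits. They count pruning errors, not the label accuracy of the top output. Theorem 5 gives no rate, and its proof relies on averaging over runs whose length is only of order $\log b$, so it does not make likelihood training tractable in general. It also averages normalized weights, where practice averages raw ones. A sharp rate of convergence, and an extension to searches that merge equivalent hypotheses, remain open.

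## Appendix A. Proof of Theorem 1 and Its Corollaries

In Appendices A and B, $C$ denotes constants that depend only on the parameters named in the theorems. Changing one label moves $G_I$ by at most $2+\kappa$. So under $P_{I,u}$, given any set of other labels, each value of a label has probability at least
$$c=e^{-(2+\kappa)\|u\|}/K,$$
and hence at most $1-c$.

**The second bound of Theorem 1.** By (1)–(3), it suffices to show $\sigma_i\ge\Lambda(b)-C$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If each of $k$ independent real variables puts mass at most $1-c$ on every closed interval of a given length, then their sum puts mass at most $C_0/\sqrt{ck}$ on every such interval, where $C_0$ is absolute.

Let $I$ be a segment of length $\tau$ and let $z\sim P_{I,u}$. Place $k=\lfloor\tau/(2r+1)\rfloor$ disjoint windows of length $2r+1$ in $I$. The effect of a window's central label on the score depends only on labels in that window. Call the window *active* if its other $2r$ labels agree with a fixed pair of outputs witnessing sensitivity at its center. The number $S$ of active windows stochastically dominates $\mathrm{Bin}(k,c^{2r})$, so
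$$\mathbb E\frac1{1+S}\le\frac1{(k+1)c^{2r}}\le\frac C\tau .$$

Condition on all labels other than the centers. The centers are then independent, and the score is a constant plus one term per center. An active term takes two values at least $g$ apart, each with probability at least $c$. Hence the score falls in any given interval of length $g/2$ with conditional probability at most $C/\sqrt{1+S}$. Taking expectations, $-\log P_{I,u}(z)$ falls in any given unit interval with probability at most $C/\sqrt\tau$.

It follows that the number of labelings with $-\log P_{I,u}(z)\le a$ is at most
$$\sum_{j\ge0}e^{a-j}\frac{C}{\sqrt\tau}\le \frac{Ce^a}{\sqrt\tau}.$$
So the $j$th most probable labeling has $-\log P_{I,u}\ge\log j+\frac12\log\tau-C$. Average over $j\le b$, and use $\log b!\ge b\log b-b$ and $\tau>\log b/\log K$. ∎

**Corollary 2.** The weights do not change within an example before its first error, so $\mathrm{err}\le\mathbb EM/N$. Apply Theorem 1 with $R\le2T$ and $M\le NT$ on the right side. ∎

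**Corollary 3.** Fix $x$ and a depth $t$ with $K^t>b$; no error occurs at other depths. Let $p$ be the law of $y_{\le t}$ given $x$, and let $a$ be its mass outside the $k$ most probable prefixes. Set $a=0$ if the example is shorter than $t$. The prefixes of the assumed list show that $\mathbb Ea\le\epsilon$.

Let $q$ be the mean of the $b$ largest values of $\log p$, and let $\alpha=k/b$. Jensen's inequality, applied separately to the first $k$ values and the remaining $b-k$, gives
$$q\le\alpha\log\frac1k+(1-\alpha)\log\frac a{b-k},\qquad\text{so}\qquad e^q\le\frac{2a^{1-\alpha}}b .$$
Put $\theta=e^{1+\kappa\|u\|+q}$. The sums over continuations of any two prefixes differ by a factor of at most $e^{\kappa\|u\|}$. Thus an error at depth $t$ has $u\cdot\Delta\ge\log p(y_{\le t})-q-\kappa\|u\|$, which implies
$$1\le u\cdot\Delta+\log_+\frac\theta{p(y_{\le t})} .$$
Let $X$ be the sum of the last term over all examples and all such depths. By (2), $M\le X+\|u\|R\sqrt M$, so $M\le2X+4T^2\|u\|^2$.

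Each of the $k$ most probable prefixes has $p\log_+(\theta/p)\le\theta$. Applying Jensen's inequality to the others,
$$\sum_zp(z)\log_+\frac\theta{p(z)}\le k\theta+a\log\Big(1+\frac{K^T\theta}a\Big)\le(k+1)\theta+aT\log K .$$
Finally, $(k+1)\theta\le b\theta\le6e^{\kappa\|u\|}a^{1-\alpha}$ and $\mathbb Ea^{1-\alpha}\le\epsilon^{1-\alpha}$. Sum over the at most $T$ depths and use $\mathrm{err}\le\mathbb EM/N$. ∎

## Appendix B. Proof of Theorem 4

Extend $y$ beyond $n$ by independent uniform labels, and continue the procedure there by any fixed rule. Consider a segment that starts after position $s$. Condition on $y_{\le s}$ and on the procedure's randomness.

The queue $Q^{(t)}$ produced at the $t$th step, if there has been no earlier error in the segment, is now a fixed set of at most $b$ labelings. The segment length $\tau$ is a stopping time, and
$$\Pr(\tau>t)\le\Pr\big(y_{(s,s+t]}\in Q^{(t)}\big)\le be^{-ct}.\tag{4}$$

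**Part (b).** By (4), $\mathbb E\tau^2\le C\log^2b$. There are at most $n$ segments, so $\mathbb E[R\sqrt M]\le C\sqrt n\log b$. Take expectations in Theorem 1, using $\mathbb E\,\mathrm{Loss}(u)=H$.

**Part (a).** We show that the word $W=y_{(s,s+\tau]}$ has entropy $\mathrm{Ent}(W)\le\Lambda(b)+C$. Given $\tau=t$, it lies in $Q^{(t-1)}\times\mathcal Y$. Therefore
$$\mathrm{Ent}(W)\le\log(bK)+\mathrm{Ent}(\tau).\tag{5}$$
Comparison with the distribution proportional to $e^{-|t-m|/D}$ shows that, for an integer $m$ and $D\ge1$,
$$\mathbb E|\tau-m|\le D\quad\text{implies}\quad\mathrm{Ent}(\tau)\le1+\log(3D).\tag{6}$$
By (4) we may take $m=0$ and $D=C\log b$. This already gives the bound claimed for general $\kappa<\infty$. For the sharp bound, we show that $\tau$ is concentrated whenever $\mathrm{Ent}(W)>\log b$.

Let $\xi_j=-\log\Pr(y_{s+j}\mid y_{<s+j})$ and $S_t=\xi_1+\dots+\xi_t$. The conditional mean $e_j=\mathbb E[\xi_j\mid y_{<s+j}]$ lies in $[c,\log K]$. In particular, $H\ge cn$.

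The labels form a Markov chain of order $r$, in which every choice of the next $r$ labels has probability at least $c^r$. Two copies with different pasts can therefore be coupled to agree after a geometrically distributed time. Since $\xi_j$ is a bounded function of $r+1$ consecutive labels, its covariances decay geometrically, and $\mathrm{Var}\,S_t\le Ct$.

Let $m$ be the least $t$ with $\mathbb ES_t\ge\log b$. Then $m\le C\log b$, $\mathbb ES_m\le\log(bK)$, and $\mathbb ES_{m+j}\ge\log b+cj$. Split the event in (4) according to whether $S_{m+j}\ge\log b+cj/2$. A union bound over the queue and Chebyshev's inequality give
$$\Pr(\tau>m+j)\le e^{-cj/2}+C(m+j)/j^2 .$$
Use the trivial bound for $j\le\sqrt{\log b}$, this bound up to $j=(\log b)/c$, and (4) beyond. Summing yields $\mathbb E(\tau-m)_+\le C\sqrt{\log b}$.

Because $\tau$ is a stopping time,
$$\mathrm{Ent}(W)=\mathbb ES_\tau=\mathbb E\sum_{j\le\tau}e_j\le\log(bK)+(\log K)\,\mathbb E(\tau-m)_+-c\,\mathbb E(m-\tau)_+ .$$
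If $\mathrm{Ent}(W)>\log b$, this forces $\mathbb E(m-\tau)_+\le C\sqrt{\log b}$. Then (5) and (6) give $\mathrm{Ent}(W)\le\Lambda(b)+C$. Otherwise that bound is immediate.

The first $M+1$ segments cover $(0,n]$, and whether a segment is among them is known when it starts. Their values of $S_\tau$ sum to at least $-\log p_u(y\mid x)$. Taking expectations gives $H\le(\mathbb EM+1)(\Lambda(b)+C)$. ∎

## Appendix C. Proof of Theorem 5

Here $C$ denotes constants that depend only on the source and the features.

**The loss rate.** Cut $(0,n]$ into blocks of length $\ell$ and at most two end pieces. Apply (1) and average over the $\ell$ possible offsets. By the ergodic theorem for the sequence $L_{(s,s+\ell]}(u)$, the upper and lower limits of $L_{(0,n]}(u)/n$ are almost surely within $\|u\|\omega(\ell)/\ell$ of $\mathbb EL_{(0,\ell]}(u)/\ell$. Letting $\ell\to\infty$ shows that $\mathcal L$ exists and is nonrandom.

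The functions $L_I/|I|$ are convex and 2-Lipschitz, and equal $\log K$ at zero. So $\mathcal L$ has these properties, and convergence is uniform on bounded sets, almost surely and in mean. Also $\mathcal L(2u)\le2\mathcal L(u)$, so uniqueness of $u^*\neq0$ implies $\mathcal L^*:=\mathcal L(u^*)>0$.

A convex function on $\mathbb R^d$ with a unique minimizer has bounded sublevel sets. Fix $B>\|u^*\|$ with $\mathcal L(Bv)\ge\log K+1$ for all unit $v$, and define
$$F_\eta(v)=\min_{0\le\beta\le B}\big(\mathcal L(\beta v)-\beta\eta\big),\qquad\eta_0=\frac1{4B}.$$
This function is continuous in $v$ and $B$-Lipschitz in $\eta$. By convexity $F_0=F$. On the compact set consisting of zero and the unit vectors, $\mathcal L^*\le F\le F(0)=\log K$, and $F=\mathcal L^*$ only at $v^*$.

**Regular runs.** We first choose $\delta>0$ small, then $b$ large given $\delta$, then $n$ large given $b$.

Call a block $J=(k\ell,(k+1)\ell]$ *typical* if $|L_J(u)-\ell\mathcal L(u)|\le\delta\ell$ for all $\|u\|\le B$. Fix $\ell=\ell(\delta)$ so that $\omega(\ell)\le\delta\ell$ and each block is atypical with probability at most $\delta^2$. We take $b$ large enough that $2\ell\le\delta t_0$.

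Put $A=4/\bar H$. A run of length $m$ is *regular* if

1. $t_0\le m\le A\log b$;
2. at most $\delta m$ of its positions lie in atypical blocks; and
3. its weights are nonzero, or $m\log K\le(1+\delta)\log b$.

Let $U$ count the positions of $(0,n]$ outside regular runs. The next two lemmas hold uniformly over initial weights and over rules that change the weights only at errors, using $x$ and the history so far.

**Lemma 8.** $\mathbb EU\le2\delta n$.

*Proof.* There are at most $n/t_0$ errors, and only the last run can be shorter than $t_0$. The expected number of positions in atypical blocks is at most $\delta^2n$. So the runs violating condition 2 have expected total length at most $\delta n$.

Next consider runs longer than $A\log b$. Call an interval $I$ *quiet* if
$$\sum_{t\in I}-\log\Pr(y_t\mid x,y_{<t})<\bar H|I|/2 .$$
By the ergodic theorem, applied forward and backward, a given position almost surely lies in only finitely many quiet intervals. Hence the probability that it lies in one longer than $A\log b$ tends to zero as $b\to\infty$.

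Suppose a run starts after $s$, and condition on $x$, $y_{\le s}$ and the tie-breaking. If the run lasts $m$ steps, then $y_{(s,s+m]}$ belongs to a fixed set of at most $b$ labelings. If the run is not quiet, this labeling has conditional probability at most $e^{-\bar Hm/2}$. So the long runs that are not quiet have expected total length at most
$$n\sum_{m>A\log b}mbe^{-\bar Hm/2},$$
and this sum tends to zero as $b\to\infty$.

Finally, if $w=0$, random tie-breaking makes all labelings equally likely to be in the queue. Such a run lasts $m$ steps with probability at most $bK^{-m}$. The sum of $mbK^{-m}$ over $m>(1+\delta)\log b/\log K$ also tends to zero. ∎

**Lemma 9.** *For every regular run $I=(s,s+m]$ with unit direction $v$, and every $\eta\in[0,\eta_0]$,*
$$|\log\nu(\eta)-mF_\eta(v)|\le C\sqrt\delta\,m .$$

*Proof.* Cut $I$ at block boundaries, and call a piece *good* if it is a whole typical block. The other pieces cover at most $\delta m+2\ell\le2\delta m$ positions. There are at most $m/\ell+2$ pieces, so the sum of $\omega$ in (1) is at most $2\delta m$, for $I$ and for each of its prefixes.

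*Upper bound.* For $\beta\in[0,B]$, (1) and typicality give $L_I(\beta v)\le m\mathcal L(\beta v)+C\delta m$. Also $\nu(\eta)e^{\beta\eta m}\le e^{L_I(\beta v)}$. Minimize over $\beta$.

*Lower bound.* Put $\eta'=\eta+\sqrt\delta$, where $\delta<\min(\frac12,\eta_0^2)$. For each good piece $J$, let $\beta_J$ minimize
$$f_J(\beta)=L_J(\beta v)-\beta\eta'\ell$$
on $[0,B]$. Since $f_J(B)-f_J(0)\ge\ell(1-\delta-B\eta')>0$, we have $\beta_J<B$. Thus $f_J'(\beta_J)\ge0$ and $\beta_Jf_J'(\beta_J)=0$.

Under $P_{J,\beta_Jv}$, the mean of $v\cdot G_J$ is $f_J'(\beta_J)+\eta'\ell\ge\eta'\ell$. The entropy of this distribution is
$$f_J(\beta_J)-\beta_Jf_J'(\beta_J)=f_J(\beta_J)\ge\ell\big(F_{\eta'}(v)-\delta\big).$$

Draw $z\in\mathcal Y^I$ by sampling the good pieces independently from these distributions and copying $y$ elsewhere. Let $\mu$ be its law. Then $\mathrm{Ent}(\mu)\ge mF_\eta(v)-C\sqrt\delta\,m$. Let $\mathcal Z$ be the set of $z$ in the support of $\mu$ for which

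* every partial sum of the terms $v\cdot G_J(z_J)$, over the good pieces in order, is within $\delta m$ of its mean; and
* $-\log\mu(z)\ge\mathrm{Ent}(\mu)-\delta m$.

Both conditions concern sums of at most $m/\ell$ independent terms of size at most $C\ell$. By Kolmogorov's maximal inequality, $\mu(\mathcal Z)\ge1-C\ell/(\delta^2m)$, which is at least $\frac12$ for large $b$. The second condition then gives
$$\log|\mathcal Z|\ge mF_\eta(v)-C\sqrt\delta\,m .$$

It remains to show that every $z\in\mathcal Z$ is counted by $\nu(\eta)$. Consider its prefix of length $t$. The good pieces wholly inside it cover at least $t-2\delta m-\ell$ positions. Copied pieces have $G_J=0$, and a final incomplete piece contributes at least $-2\ell$. By (1),
$$v\cdot G_{(s,s+t]}\big(z_{(s,s+t]}\big)\ge\eta t+\sqrt\delta\,t-C\delta m .$$
We have $t_0\ge m/(2A\log K)$. So for small $\delta$, the right side exceeds $\eta t$ for all $t_0\le t\le m$.

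Nothing is pruned in the first $t_0$ steps. At each later step of the run, the prefix of $z$ is a candidate by induction. It scores strictly above the correct prefix, which is kept, so it is kept too. Hence $z$ is in the final queue, with $v\cdot G_I(z)\ge\eta m$. ∎

**Error rate and direction.** Since $\nu(0)\le b$, Lemma 9 shows that a regular run with unit direction satisfies $mF(v)\le\log b+C\sqrt\delta\,m$. Conditions 1 and 3 give the same inequality when $v=0$. There are at most $M+1$ runs, so
$$n\mathcal L^*\le\sum_{t\le n}F(v_t)\le(M+1)\log b+C(\sqrt\delta\,n+U).\tag{7}$$

Now we use the LaSO update. Segments are longer than $\ell$, so $\omega(|I_i|)\le\delta|I_i|$. Allowing for the piece after the last error, (1) gives, for $n\ge\ell$,
$$\sum_iL_{I_i}(u)\le L_{(0,n]}(u)+2\delta n\|u\|.\tag{8}$$
Every position of a segment longer than $A\log b+1$ is counted by $U$. So (2) gives
$$\|w_{\rm fin}\|\le2\sqrt{n(A\log b+1)}+2U .$$
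Substituting both bounds in (3) with $u=u^*$, for large $n$,
$$M\log b\le L_{(0,n]}(u^*)+C(\delta n+U).\tag{9}$$

By (7), (9) and Lemma 8, both $M\log b/n$ and $\frac1n\sum_tF(v_t)$ have expected distance at most $C\sqrt\delta$ from $\mathcal L^*$. As $\delta$ is arbitrary, the first claim follows. The second follows because $F-\mathcal L^*$ is nonnegative, and is bounded away from zero outside any neighborhood of $v^*$.

**Length.** Fix $\eta\in(0,\eta_0]$. By Lemma 9, the number assigned to a regular run with unit direction $v$ is within $C\sqrt\delta/\eta$ of $(F_0(v)-F_\eta(v))/\eta$. With high probability, all but a small fraction of positions lie in such runs with $v$ near $v^*$. Therefore
$$\hat\beta_\eta\Rightarrow\beta_\eta:=\frac{\mathcal L^*-F_\eta(v^*)}\eta .$$

Let $\gamma_\eta$ attain the minimum defining $F_\eta(v^*)$. Trying $\beta=\|u^*\|$ in that minimum gives $\beta_\eta\ge\|u^*\|$, and $\mathcal L\ge\mathcal L^*$ gives $\beta_\eta\le\gamma_\eta$. Finally, $\mathcal L(\gamma_\eta v^*)\le\mathcal L^*+B\eta$. By uniqueness of the minimizer, $\gamma_\eta\to\|u^*\|$ as $\eta\to0$. ∎

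## Appendix D. Proofs for Section 4

**Corollary 6.** Inequality (7) and Lemma 8 hold for frozen weights, and give $\lambda_b(v)\log b\ge F(v)-C\sqrt\delta$.

Conversely, at each error $b$ labelings have $v\cdot G_{I_i}\ge0$, so $L_{I_i}(\beta v)\ge\log b$ for every $\beta\ge0$. Choose $\beta\le B$ attaining $F(v)$ and apply (8). This gives $\lambda_b(v)\log b\le F(v)+2B\delta$.

How large $b$ must be depends on $\delta$ but not on $v$, which proves uniform convergence. The second statement follows from Theorem 5, continuity of $F$, and $\min F=F(v^*)>0$. ∎

**Proposition 7.** Here $\mathcal L(u)=\log(1+e^u)-pu$. Hence $F(1)=H_2(p)$ and $F(0)=F(-1)=\log2$.

When $w>0$, the best node labels the whole segment with ones. So each update is at most the number of ones of $y$ in its segment, minus the segment length if $w>0$. Let $n_+$ count the steps with $w>0$, and let $m'$ be the number of steps after the last error. Summing the updates gives
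$$n_+\le\sum_ty_t+|w_{\rm fin}|+m' .$$

The modified update still has $w\cdot\Delta\le0$, so (2) holds. A run lasts $t$ steps with conditional probability at most $bp^t$. For fixed $b$, the expected sum of the squared lengths of all segments and the final run is thus $O(n)$. Hence $\mathbb En_+\le pn+O(\sqrt n)$, which is the first claim.

It follows that
$$\frac1n\,\mathbb E\sum_tF(v_t)\ge pH_2(p)+(1-p)\log2-o(1).$$
Inequality (7) and Lemma 8 apply to this update rule, and give the second claim. ∎
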